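# The Exact Reliability Exponent of Power Balancing with Large Storage and Slow Generators

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much storage is needed to make up for slow generation. We consider a single bus with a bounded, short-memory net load of long-run variance $\sigma^2$, lossless storage of capacity $S$ and sufficient power rating, and any fleet of generators with symmetric ramp limits, symmetric reserve bands, and lead times. The least long-run imbalance of any real-time policy is shown to be $S^{-1}e^{-(1+o(1))I}$, with $I$ explicit, throughout the regime $1\ll I\ll S$. A distributed droop rule attains it. If only a total ramp limit $\rho$ is binding, then $I=\sqrt{4\rho S^3/27}/\sigma^2$, so doubling the storage is worth eight times the ramp rate. For one such generator, in the same regime, sufficiently long perfect forecasts multiply the exponent by exactly $4\sqrt2$. For i.i.d. system states, no degradation cost, and a marginal generation cost strictly between the market prices, we derive the corresponding laws for the system cost.

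## I. Introduction

A grid with much renewable generation needs flexibility. It can obtain it from faster generators, from larger storage, or from better forecasts. To choose among these, a planner needs to know the rates at which they substitute for one another under optimal operation.

Sun, Dong, and Liang [1] studied real-time power balancing with storage and a ramp-limited conventional generator (CG). Their algorithm, based on Lyapunov optimization [2], has a cost gap of at most
$$(1-r)g_{\max}\max\{p_{b,\max},C'_{\max}\}+O(1/S).$$
Here $S$ is the storage capacity and $r$ is the fraction of its range that the CG can cross in one slot. The first term does not decrease with $S$, so this bound gives no credit to storage as a substitute for ramping. The performance with heterogeneous CGs and the benefit of forecasts were also left undetermined. In this paper, we answer these three questions for the case where storage is large and generation is slow.

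Table I summarizes the closest works. Exponential decay of the loss of load in $S$ is proved in [3] for fast generation of limited capacity, and in [4] for an uncontrolled Markov supply. An outage bound that is exponential in $S^2$ is given in [5] for a particular scheduling algorithm. Generation with a lead time is studied in [6], and ramp-limited generation without storage in [7]. Storage and ramp limits are treated jointly in [8], for worst-case feasibility. Fleet capability curves are used in planning [9] and in adequacy screening [10], where they give a necessary condition for feasibility. To our knowledge, the optimal decay rate with ramp-limited generation was not known, even in order of magnitude.

**Table I. Comparison with existing works**

| | [1] | [3] | [4] | [6] | [7] | [8] | This paper |
|---|---|---|---|---|---|---|---|
| Storage | Y | Y | Y | Y | | Y | Y |
| Generator ramp limit | Y | | | | Y | Y | Y |
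| Stochastic model | Y | Y | Y | Y | Y | | Y |
| Exponent in storage capacity | | Y | Y | | | | Y |
| Joint storage–ramp exponent | | | | | | | Y |

Our results concern a single bus, lossless storage of sufficient power rating, symmetric generator limits, and a bounded net load with short memory. They are asymptotic, in the regime where the exponent is large but small relative to $S$. The contributions are the following.

- We find the optimal exponent of the imbalance, including its constant, for an arbitrary fleet (Theorem 1). It is attained by an algorithm in which each CG keeps one virtual queue and no iteration is needed.
- For one ramp-limited CG, we find the optimal exponent with perfect forecasts, and the order of the forecast horizon needed to reach it (Theorem 2). Perfect forecasts are worth a factor of $32$ in the ramp limit.
- We apply the results to the cost problem of [1], without degradation cost and with the marginal generation cost strictly between the market prices (Theorem 3). With a linear cost, the gap is exponentially small in $\sqrt{rS^3}$. With one storage unit and no flexible loads, the algorithm of [1] has a gap of order at least $1/S$ in the same regime (Proposition 3).

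Several ideas come from earlier work. The lower bound in Theorem 1 is a critical-time-scale argument of the kind used in queueing [11]. Lyapunov functions are used to prove large-deviations optimality in [12]. Our function is a smoothed version of the Lur'e–Popov form [13], and we handle dependence by perturbed test functions [14]. Adapted and anticipating tracking of Brownian motion in a strip are compared in [15], under a quadratic cost and without a ramp limit. The $S^{-2}$ bound in Theorem 3 is analogous to that of [16].

Section II gives the model. Section III presents the algorithm and the main theorem. Sections IV and V treat forecasts and system cost, and Section VI concludes. All proofs are in the appendices.

## II. System Model and Problem Statement

### A. System Model

Time is slotted, $t=0,1,\dots$, and all quantities are in energy units. The information available before slot $t$, including any independent random seed, is denoted by $\mathcal F_t$. Real-time decisions in slot $t$ are $\mathcal F_{t+1}$-measurable. We write $[x]_a^b$ for the projection of $x$ onto $[a,b]$.

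*1) Net Load:* Let $d_t$ be the load minus the renewable generation, and let $\mu$ be its long-run mean. The surplus $\xi_t\triangleq\mu-d_t$ is $\mathcal F_{t+1}$-measurable.

**Assumption 1.** The $\xi_t$ are uniformly bounded. There are a constant $\sigma^2>0$ and uniformly bounded $\mathcal F_t$-measurable variables $h_t,f_t$ such that $\zeta_t\triangleq\xi_t+h_{t+1}-h_t$ satisfies
$$\mathbb E[\zeta_t|\mathcal F_t]=0,\qquad \mathbb E[\zeta_t^2+f_{t+1}-f_t|\mathcal F_t]=\sigma^2 .$$

For a nonconstant bounded i.i.d. net load, as in [1], take $h_t=f_t=0$. The assumption also covers any function of an irreducible finite Markov chain, periodic or not, whose long-run variance $\sigma^2$ is positive. In that case $h$ and $f$ solve two Poisson equations.

*2) CGs:* There are $M$ CGs. The output of CG $j$ is $\bar g_j+v_{j,t}$, where the base points satisfy $\sum_j\bar g_j=\mu$. It has a reserve band $P_j>0$ and a ramp limit $\rho_j>0$:
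$$|v_{j,t}|\le P_j,\qquad |v_{j,t}-v_{j,t-1}|\le\rho_j. \tag{1}$$
It also has an integer lead time $H_j\ge0$, meaning that $v_{j,t}$ is decided in slot $t-H_j$. Initially, $v_{j,t}=0$ for $t<H_j$.

*3) Storage:* The energy state starts at $s_0=S/2$ and obeys
$$s_{t+1}=s_t+x_t,\qquad 0\le s_t\le S,\qquad |x_t|\le\bar x. \tag{2}$$

**Assumption 2.** The power rating satisfies $\bar x>\sup_t\|\xi_t\|_\infty$.

Several units with capacities $S_i$ summing to $S$ realize (2) by proportional sharing, provided that unit $i$ is rated for $\bar xS_i/S$.

*4) External Energy Markets:* Let $e_t$ be the energy bought ($e_t>0$) or sold ($e_t<0$). In an isolated grid, it is the lost load or the spilled energy. Power balance requires
$$x_t=\xi_t+\sum_{j}v_{j,t}+e_t. \tag{3}$$

### B. Problem Statement

We minimize the long-run imbalance over real-time policies:
$$\textbf{P1}:\quad\min\ \limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\mathbb E|e_t|\qquad\text{s.t. (1)–(3)}.$$
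The infimum is denoted by $\mathcal L^{\rm opt}$.

**Remarks:** Unlike [1], we let storage charge from the bus and not only from a co-located renewable generator. Our lower bounds on optimal values remain valid under that restriction, and they do not use Assumption 2.

## III. Distributed Real-Time Algorithm for Power Balancing

### A. Description of the Algorithm

Suppose that all CGs are called from their base points at time $0$. For real $t\ge 0$, the extra output of CG $j$ and the extra energy of the fleet are described by
$$b_j(t)\triangleq\min\{\rho_j(t-H_j)^+,P_j\},\qquad R(t)\triangleq\sum_j\int_0^tb_j(t')\,dt'.$$
Define the *reliability exponent*
$$I\triangleq\min_{t>0}\frac{\big(S/2+R(t)\big)^2}{2\sigma^2t}. \tag{4}$$

The function $2tR'(t)-R(t)$ is continuous. It is zero until $R'$ becomes positive, and then increases strictly to infinity. Hence (4) has a unique minimizer $T$, which does not depend on $\sigma$. With $b_j\triangleq b_j(T)$ and $b\triangleq\sum_jb_j$, the first-order condition and $0\le R(T)\le bT$ give
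$$S/2+R(T)=2bT,\qquad I=\frac{2b^2T}{\sigma^2},\qquad \sigma^2I\le bS\le2\sigma^2I. \tag{5}$$

CGs with $b_j=0$ stay at their base points. For the others, set
$$\kappa_j\triangleq b_j/b,\qquad \tau_j\triangleq b_j/\rho_j\in(0,T],\qquad A_j\triangleq b_j(T+\tau_j/2).$$

> **Algorithm 1: Distributed droop control.**
> Start with $y_{j,0}=0$ and $u_{j,t}=0$ for $t<0$. In slot $t$:
> 1. CG $j$ commits $v_{j,t+H_j}=u_{j,t}$, where $u_{j,t}$ solves
> $$\textbf{P2}:\quad \min_u\ y_{j,t}u+\tfrac12\tau_ju^2\quad\text{s.t.}\quad |u|\le b_j,\ \ |u-u_{j,t-1}|\le\rho_j .$$
> 2. The aggregator broadcasts $\xi_t$. CG $j$ updates its virtual queue by $y_{j,t+1}=[y_{j,t}+u_{j,t}+\kappa_j\xi_t]_{-A_j}^{A_j}$ and reports $e_{j,t}=y_{j,t+1}-y_{j,t}-u_{j,t}-\kappa_j\xi_t$.
> 3. The aggregator trades $e_t=\sum_je_{j,t}$, and the storage takes $x_t$ from (3).

**Proposition 1.** *Algorithm 1 satisfies (1), $0\le s_t\le S$, and $|x_t|\le|\xi_t|+3b$. Under Assumption 2, it is therefore feasible when $b$ is small enough.*

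*Proof:* See Appendix A. ∎

### B. Performance Analysis

Let $\mathcal L^*$ be the imbalance under Algorithm 1.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\epsilon>0$ there is a constant $K$ such that, whenever $K\le I\le S/K$,*
$$\frac1S\,e^{-(1+\epsilon)I}\le\mathcal L^{\rm opt}\le\mathcal L^*\le\frac1S\,e^{-(1-\epsilon)I}.$$
*The constant depends only on $\epsilon$ and the constants in the two assumptions. It does not depend on the number of CGs or on their parameters.*

*Proof:* See Appendices B–D. ∎

**Remarks:**

- Suppose that there are no lead times and the bands are slack. With $\rho=\sum_j\rho_j$,
$$T=\sqrt{\frac S{3\rho}},\qquad b=\sqrt{\frac{\rho S}3},\qquad I=\frac1{\sigma^2}\sqrt{\frac{4\rho S^3}{27}}. \tag{6}$$
Thus the resources needed for an imbalance of $\varepsilon/S$ satisfy
$$\rho S^3=\Big(\frac{27}4+o(1)\Big)\sigma^4\ln^2\frac1\varepsilon$$
as $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(S)$.
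- If only the bands are binding, (4) becomes $S\sum_jP_j/\sigma^2$. If only a common lead time $H$ is binding, it becomes $S^2/(8\sigma^2H)$. One formula therefore contains exponents of order $S$, $S^{3/2}$, and $S^2$.
- Formula (4) accounts only for one sustained excursion of the net load. A surplus followed by a deficit could be more dangerous, since it catches the CGs moving the wrong way. The upper bound shows that, with the droop slopes $1/\tau_j$, no sequence of reversals lowers the exponent. It also shows that central redispatch cannot improve on the fixed participation factors $\kappa_j$ at this order.

### C. Discussion on a Single CG

Algorithm 1 uses no statistic other than $\mu$. For the generator of [1], even $\mu$ is not needed. By the *single-CG system* we mean one CG with no lead time, ramp limit $\rho=rg_{\max}$, and output $g_t\in[0,g_{\max}]$, where $0<\mu<g_{\max}$ are fixed. For this system, $T$, $b$, and $I$ are given by (6), and constants may also depend on $\mu$ and $g_{\max}$.

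Let $\hat\mu_t$ be the average of the past net loads. In each slot, move $g_t$ as close as the generator constraints allow to
$$\hat\mu_t-\Big[\frac{s_t-S/2}{T}\Big]_{-b}^{b}, \tag{7}$$
and trade only what the storage cannot take.

**Proposition 2.** *For the single-CG system, Theorem 1 holds with rule (7) in place of Algorithm 1.*

*Proof:* See Appendix D. ∎

## IV. Power Balancing with Forecasts

Now suppose that the next $W$ net loads are known, so that decisions in slot $t$ are $\mathcal F_{t+1+W}$-measurable. We allow $W=\infty$. Let $\mathcal L^{\rm opt}_W$ be the optimal imbalance.

**Theorem 2.** *Consider the single-CG system under Assumptions 1 and 2. For every $\epsilon>0$ there is a constant $K$ such that the following hold whenever $K\le I\le S/K$.*

1. *If $W\le T/K$, then $e^{-(1+\epsilon)I}\le S\mathcal L_W^{\rm opt}\le e^{-(1-\epsilon)I}$.*
2. *If $KT\le W\le\infty$, then $e^{-(1+\epsilon)4\sqrt2\,I}\le S\mathcal L_W^{\rm opt}\le e^{-(1-\epsilon)4\sqrt2\,I}$.*

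*Proof:* See Appendix E. ∎

**Remarks:**

- By (6), perfect forecasts have the same effect on the exponent as multiplying the ramp limit by $32$, or the storage capacity by $32^{1/3}\approx3.17$. These factors do not depend on the distribution of the net load.
- The relevant horizon is $T=\sqrt{S/(3\rho)}$. Much shorter forecasts leave the exponent unchanged, and much longer ones are as good as knowing the whole future.

## V. Consequences for the System Cost

We return to the objective of [1] for the single-CG system, without degradation cost. The cost in slot $t$ is
$$w_t=C(g_t)+p_{b,t}e_t^+-p_{s,t}e_t^- .$$
The vectors of loads, renewable outputs, and prices are bounded and i.i.d. over time, and Assumptions 1 and 2 hold. The function $C$ is convex and differentiable, with
$$0\le p_{s,\max}<c\triangleq C'(\mu)<p_{b,\min}.$$
The *cost gap* of a policy is its long-run average cost minus $C(\mu)$. Let $\Delta$ be the infimum of this gap over real-time policies.

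Flexible loads are modeled as in [1]. A fraction $\varphi_t\in[0,1]$ of the flexible load $l_{f,t}>0$ may be curtailed, and the long-run mean of $\varphi_t$ must not exceed $\alpha\in(0,1)$. When such loads are present, we assume that $l_{f,t}$ has a bounded density. We choose $\ell$ with $\Pr(l_{f,t}>\ell)=\alpha$, and let $d_t$ be the net load after the curtailment $\varphi_t^*\triangleq\mathbf 1\{l_{f,t}>\ell\}$.

**Theorem 3.** *Under the assumptions of this section, the following hold.*

1. *Let $C$ be linear. For every $\epsilon>0$ there is a $K$ such that, whenever $K\le I\le S/K$,*
$$S^{-m}e^{-(1+\epsilon)I}\le\Delta\le S^{-1}e^{-(1-\epsilon)I},$$
*where $m=1$ without flexible loads and $m=2$ with them.*
2. *Let $C''$ lie between two positive constants, and let there be no flexible loads. As $S\to\infty$, we have $\Delta=\Omega(S^{-2})$ for every ramp limit. If the ramp limit is scaled so that $I=\nu\ln S$ with $\nu>0$ fixed, then*
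$$\Delta=S^{-1-\min\{\nu,1\}+o(1)}.$$

*The upper bounds are attained by rule (7), together with $\varphi_t^*$ when there are flexible loads.*

*Proof:* See Appendix F. ∎

The algorithm of [1] does not achieve these rates.

**Proposition 3.** *In the setting of Theorem 3.1, with one storage unit and no flexible loads, consider the algorithm that minimizes $(s_t-\beta)x_t+Vw_t$ in each slot, with $\beta$ and $V$ as in [1, Prop. 1]. There is a $K$ such that its cost gap is at least $1/(KS)$ whenever $K\le I\le S/K$.*

*Proof:* See Appendix G. ∎

**Remarks:**

- The guarantee of [1] vanishes only as $r\to1$. By Theorem 3.2, the ramping constraint stops affecting the polynomial order of the gap exactly at
$$r=\frac{27\sigma^4\ln^2S}{4g_{\max}S^3}.$$
- With a linear cost and any fixed $r>0$, we have $\Delta\le e^{-\Omega(S)}$. To see this, run (7) with the smaller ramp limit for which $I=S/K$.

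## VI. Conclusion and Future Work

For a single bus with large lossless storage and slow generators, we have found the optimal reliability exponent of any fleet with symmetric limits, and a distributed droop rule that attains it. When only ramping is binding, storage and ramping enter through the product $\rho S^3$. For one CG, perfect forecasts act as a factor of $32$ on this product.

Our results are asymptotic, and we have not evaluated the constant $K$ numerically. We have not treated asymmetric limits, storage losses and degradation, network constraints, or net loads whose memory is comparable to $T$. The exponent for forecast horizons comparable to $T$ also remains to be found.

## Appendix A: Proof of Proposition 1

Constraint (1) follows from P2 and $b_j\le P_j$. All sums below are over the CGs with $b_j>0$. By (3) and induction,
$$s_t-S/2=\sum_j\Big(y_{j,t}-\sum_{i=1}^{H_j}u_{j,t-i}\Big). \tag{8}$$
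Since $R(T)=\sum_jb_j(T-H_j-\tau_j/2)$, equation (5) gives $S/2=\sum_j(A_j+b_jH_j)$. Hence $0\le s_t\le S$. Finally, $|y_{j,t+1}-y_{j,t}|\le b_j+\kappa_j|\xi_t|$, and the inner sum in (8) changes by at most $2b_j$ per slot. Thus $|x_t|\le|\xi_t|+3b$. ∎

## Appendix B: Conventions and Tail Estimates

It suffices to prove each statement involving $K$ along an arbitrary sequence of systems with $I\to\infty$ and $I/S\to0$. By (5), this means
$$b\to0,\qquad b^2T\to\infty,\qquad\text{and hence}\qquad bT\to\infty,\quad 1/(bT)=o(b).$$
We fix an arbitrarily small $\delta\in(0,1/10]$, and assert inequalities for systems far enough along the sequence. The bounds implied by $O$, $o$, and $\Omega$ are deterministic and may depend on $\delta$. They are uniform in the slot, the policy, and the CG index.

**Lemma 1.**

1. *If $\lambda$ is $\mathcal F_t$-measurable and $|\lambda|\le1$, then*
$$\ln\mathbb E\big[e^{\lambda\zeta_t+\lambda^2(f_{t+1}-f_t)/2}\,\big|\,\mathcal F_t\big]=\tfrac12\sigma^2\lambda^2+O(|\lambda|^3).$$
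2. *Let $\lambda_t,\dots,\lambda_{t+n-1}$ be deterministic, with $|\lambda_i|\le\bar\lambda\le1$, and let them change value $O(1)$ times. Then*
$$\ln\mathbb E\big[e^{\sum_i\lambda_i\xi_i}\,\big|\,\mathcal F_t\big]=\big(\tfrac12\sigma^2+O(\bar\lambda)\big)\sum_i\lambda_i^2+O(\bar\lambda).$$
3. *Let $Z=\sum_{i=t}^{t+n-1}\pm\xi_i$, with deterministic signs that change at most once. If $x>0$, $x/n\to0$, and $x^2/n\to\infty$, then*
$$\Pr(Z\ge x\,|\,\mathcal F_t)\ge\exp\Big(-(1+o(1))\frac{x^2}{2\sigma^2n}\Big).$$

*Proof:* Part 1 follows from a second-order Taylor expansion and Assumption 1. For part 2, iterate part 1. The terms in $h$ and $f$ telescope on each run of constant $\lambda_i$.

For part 3, take $\lambda_i=\pm ux/n$ in part 2. At speed $x^2/n$, the normalized log-moment generating function of $Z/x$ tends to $\sigma^2u^2/2$ for every real $u$. This holds along any choice of the conditional laws. The Gärtner–Ellis theorem [17, Thm. 2.3.6] then gives a large deviation principle with rate function $z^2/(2\sigma^2)$ along any such choice, which is the uniform claim. ∎

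## Appendix C: Proof of the Lower Bound in Theorem 1

**Lemma 2.** *Let $n=\lfloor T\rfloor-1$. For every policy with forecast horizon $W\le\delta T$ and every $t$,*
$$\Pr\Big(\sum_{i=t}^{t+n-1}|e_i|\ge\delta bT\Big)\ge e^{-(1+3\delta)I}.$$

*Proof:* Condition on $\mathcal F_{t+W}$. This determines $s_t$ and all decisions made before slot $t$. By (1), each $v_{j,t-1+i}$ then lies in a known interval of half-length at most $b_j(i)$. The sum of all $v_{j,\cdot}$ over the window therefore lies in a known interval of half-length at most $\sum_j\sum_{i=1}^nb_j(i)\le R(T)$.

Let $Z=\sum_{i=t+W}^{t+n-1}\xi_i$. Sum (3) over the window and use $|s_{t+n}-S/2|\le S/2$. We obtain an $\mathcal F_{t+W}$-measurable $z$ such that
$$\Big|z+Z+\sum_ie_i\Big|\le S/2+R(T)=2bT.$$
If $z\ge0$, the event $Z\ge(2+\delta)bT$ forces $\sum_i|e_i|\ge\delta bT$. If $z<0$, the event $-Z\ge(2+\delta)bT$ does so. By Lemma 1.3, each event has conditional probability at least
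$$\exp\Big(-(1+o(1))\frac{(1+\delta/2)^2}{1-\delta}I\Big)\ge e^{-(1+3\delta)I}. \qquad∎$$

Summing over disjoint windows gives $\mathcal L^{\rm opt}\ge\delta b\,e^{-(1+3\delta)I}$. Since $bS\ge\sigma^2I\to\infty$, the lower bound follows.

## Appendix D: Proofs of the Upper Bound in Theorem 1 and of Proposition 2

Fix a CG with $b_j>0$, divide its variables by $\kappa_j$, and drop the index $j$. Then $u_t$ minimizes $y_tu+\tau u^2/2$ subject to $|u|\le b$ and $|u-u_{t-1}|\le b/\tau$. Moreover,
$$y_{t+1}=[y_t+u_t+\xi_t]_{-A}^A=y_t+u_t+\xi_t+e_t,\qquad A=b(T+\tau/2).$$
Since $\sum_j\kappa_j=1$, it suffices to bound the long-run mean of this $|e_t|$, uniformly in $\tau\in(0,T]$.

Put $k=1-\delta$ and $\omega=k\delta b\tau$. Let $\phi(z)=\max_{|p|\le1}(pz-\omega p^2/2)$, so that $\phi'(z)=[z/\omega]_{-1}^1$. Our Lyapunov function is the convex function
$$U(y,u)=\phi(y+k\tau u)+\frac{\tau u^2}{2b}.$$
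Write $U_t=U(y_t,u_{t-1})$, $U_t'=U(y_t,u_t)$, $z_t=y_t+k\tau u_t$, and $p_t=\phi'(z_t)$. All four are $\mathcal F_t$-measurable.

**Lemma 3.**

1. *In every slot, $|U_{t+1}-U_t|+|e_t|=O(1)$. If $e_t\ne0$, then $U_{t+1}\ge bT$.*
2. *If $U_t\ge\delta bT+2b$, then $|p_{t+1}-p_t|=o(b)$ and*
$$U_{t+1}+|e_t|\le U_t+p_t\xi_t-(1-2\delta)bp_t^2-\delta^2b/4+o(b).$$

*Proof:* 1) For $|u|\le b$ we have $\partial_uU=(u+kb\phi')\tau/b$ and $|\partial_yU|\le1$. Hence $|U_t'-U_t|\le2b$. Both $|U_{t+1}-U_t'|$ and $|e_t|$ are at most $b+|\xi_t|$.

If $y\ge A$ and $|u|\le b$, then $y+k\tau u\ge b\tau/2\ge\omega$, so $\partial_yU=1$ there. By symmetry, it follows that in every slot
$$U(y_t+u_t+\xi_t,u_t)=U_{t+1}+|e_t|. \tag{9}$$
Also,
$$U(A,u)=A+k\tau u-\frac\omega2+\frac{\tau u^2}{2b}\ge A-\frac{\omega+k^2b\tau}2=A-\frac{kb\tau}2\ge bT,$$
and the same bound holds at $-A$.

2) Here $U_t'\ge\delta bT$. We treat the generator move and the queue move in turn.

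*Generator move.* Let $\eta_t=(u_{t-1}-u_t)\tau/b\in[-1,1]$ and $\gamma_t=u_t+kbp_t$. Convexity gives $U_t'-U_t\le-\eta_t\gamma_t$, and therefore
$$U_t'-U_t+p_tu_t\le(p_t-\eta_t)\gamma_t-kbp_t^2. \tag{10}$$
We claim that
$$(p_t-\eta_t)\gamma_t\le-(1-|p_t|)|\gamma_t|. \tag{11}$$
By symmetry, assume $\gamma_t>0$. The case $p_t=-1$ is immediate. Otherwise $z_t\ge\omega p_t$, so
$$y_t+\tau u_t=z_t+\delta\tau u_t\ge\delta\tau\gamma_t>0.$$
The objective of P2 thus has positive slope at $u_t$, and $u_t$ is the left endpoint of the feasible interval. Since $u_t>-kbp_t>-b$, this endpoint is set by the ramp limit. Hence $\eta_t=1$, which proves (11).

Next,
$$(1-|p_t|)|\gamma_t|+\delta bp_t^2\ge\delta^2b/4. \tag{12}$$
This is clear if $|p_t|\ge\sqrt\delta/2$. Otherwise $\phi(z_t)=\omega p_t^2/2\le\delta bT/2$, so $\tau u_t^2/(2b)\ge\delta bT/2$ and $|u_t|\ge\sqrt\delta\,b$. Then $|\gamma_t|\ge\sqrt\delta\,b/2$, and the first term in (12) is at least $\sqrt\delta\,b/4$.

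*Queue move.* Let $D=\sup_t\|\xi_t\|_\infty+2$. Both $z_t+u_t+\xi_t$ and $z_{t+1}$ lie in $[z_t-D,z_t+D]$. If $|z_t|\ge\omega+D$, then $\phi'$ is constant on this interval. Otherwise
$$\delta bT\le U_t'\le\omega+D+b\tau/2\le b\tau+D,$$
so $1/\omega=O(1/(bT))=o(b)$. In both cases, $\phi'$ has Lipschitz constant $o(b)$ on the interval. Thus $|p_{t+1}-p_t|=o(b)$ and
$$U(y_t+u_t+\xi_t,u_t)\le U_t'+p_t(u_t+\xi_t)+o(b).$$
Combining this with (9)–(12) completes the proof. ∎

*Proof of the upper bound.* Set $\theta=2(1-2\delta)b/\sigma^2$, so that $\theta bT=(1-2\delta)I$. Define
$$Y_t=U_t+p_th_t+\tfrac\theta2p_t^2f_t-2\delta bT,\qquad X_t=e^{\theta Y_t},\qquad X_t'=X_{t+1}e^{\theta|e_t|}.$$
If $X_t>1$, Lemma 3.2 applies and gives
$$Y_{t+1}+|e_t|-Y_t\le p_t\zeta_t+\tfrac\theta2p_t^2(f_{t+1}-f_t-\sigma^2)-\delta^2b/8.$$
By Lemma 1.1 with $\lambda=\theta p_t$,
$$\mathbb E[X_t'|\mathcal F_t]\le X_t\exp\big(O(\theta^3)-\theta\delta^2b/8\big)\le X_t\qquad\text{on }\{X_t>1\}. \tag{13}$$

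Let $\Psi(x)=x-1-\ln x$ for $x\ge1$, and $\Psi(x)=0$ for $0<x<1$. This function is continuously differentiable and nondecreasing, and $0\le\Psi''(x)\le x^{-2}$ for $x\neq1$. Lemma 3.1 gives $X_t'/X_t=1+O(\theta)$, so
$$\Psi(X_t')\le\Psi(X_t)+\Psi'(X_t)(X_t'-X_t)+O(\theta^2).$$
The middle term vanishes if $X_t\le1$. Otherwise its conditional mean is nonpositive by (13).

If $e_t\ne0$, then $Y_{t+1}\ge(1-3\delta)bT$ by Lemma 3.1, so $X_{t+1}\ge e^{(1-5\delta)I}$. In that case $\Psi(X_t')-\Psi(X_{t+1})\ge\theta|e_t|(X_{t+1}-1)$. Therefore
$$\mathbb E\big[\Psi(X_{t+1})+\theta\big(e^{(1-5\delta)I}-1\big)|e_t|\ \big|\ \mathcal F_t\big]\le\Psi(X_t)+O(\theta^2). \tag{14}$$
Averaging over $t$ gives $\mathcal L^*\le O(\theta)e^{-(1-5\delta)I}$. Since $\theta S=O(I)$, we conclude that $S\mathcal L^*\le e^{-(1-6\delta)I}$. ∎

*Proof of Proposition 2.* The range $[0,g_{\max}]$ contains one fixed symmetric band around $\mu$ and is contained in another. Both bands give (6) when $b$ is small, so the lower bound holds. If $\hat\mu_t$ is replaced by $\mu$, rule (7) is Algorithm 1 with $y_t=s_t-S/2$.

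Now fix the system and let $t\to\infty$. By the martingale strong law, $\hat\mu_t\to\mu$ almost surely. In each slot, $g_t$ either reaches its target or moves toward it as far as allowed. Hence the distance from $g_t-\mu$ to $[-b,b]$ tends to zero almost surely.

Inequality (14) holds for one step of Algorithm 1 from any $\mathcal F_t$-measurable state in $[-A,A]\times[-b,b]$. Apply it at the state $(s_t-S/2,[g_{t-1}-\mu]_{-b}^b)$. The next such state and the trade under (7) differ from those of this step by bounded amounts that tend to zero almost surely. Also, $\Psi(X_t)$ is a Lipschitz function of the state, uniformly in $t$. Thus (14) holds for rule (7) with an additive error whose mean tends to zero. This does not change the long-run average. ∎

## Appendix E: Proof of Theorem 2

Part 1 follows from Lemma 2 and Proposition 2. For part 2, write $v_t=g_t-\mu$ and $a=S/2=3bT/2$, and note that $\rho=b/T$. Define
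$$\Gamma\triangleq16\sqrt2\,b^2T=64\rho^{1/2}(a/3)^{3/2},\qquad\text{so that}\qquad \frac\Gamma{2\sigma^2}=4\sqrt2\,I.$$

### 1) Lower bound

Take two adjacent windows of $n=\lfloor\sqrt2T\rfloor$ slots each. Subtract the sum of (3) over the first window from its sum over the second. The storage contributes $s_{t+2n}-2s_{t+n}+s_t$, whose magnitude is at most $2S=6bT$. The CG contributes at most $\rho n^2\le2bT$ in magnitude.

Hence $\sum_i|e_i|\ge Z-8bT$ for every policy, where $Z$ is the corresponding signed sum of the $\xi_i$. By Lemma 1.3,
$$\Pr\big(Z\ge(8+\delta)bT\big)\ge e^{-(1+\delta)4\sqrt2I}.$$
Thus $\mathcal L_\infty^{\rm opt}\ge(\delta b/3)e^{-(1+\delta)4\sqrt2I}$, and the bound follows since $bS\to\infty$.

### 2) A deterministic feasibility criterion

The next lemma is an inequality of Kolmogorov type. Sharp inequalities of this family, with the second derivative in $L^1$, were studied by Berdyshev and Arestov [18], [19]. We claim no novelty for it, and include a proof for completeness.

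**Lemma 4.** *Every smooth, compactly supported $\psi$ on $\mathbb R$ satisfies $\|\psi'\|_2\le\frac12\|\psi\|_1^{1/4}\|\psi''\|_1^{3/4}$.*

*Proof:* By linear interpolation, it suffices to treat a continuous, piecewise linear, compactly supported $\psi$, with $\|\psi''\|_1$ replaced by the total variation $\mathcal V$ of $\psi'$. Call the maximal open intervals of strict increase *rises*, and those of strict decrease *falls*. Give each the weight $\max|\psi'|$ over it. If $\alpha$ and $\beta$ are the total weights of the rises and of the falls, then $\mathcal V\ge2(\alpha+\beta)$.

For a component $J$ of $\{\psi\ne0\}$, let $\alpha_J$ and $\beta_J$ be the total weights of the rises and of the falls that meet $J$. Almost every level $u\in(0,\max_J|\psi|)$ is attained by $|\psi|$ in $J$ on at least one rise and at least one fall, and at most once on each. For $\lambda>0$, a change of variables gives
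$$\int_J(\psi'^2-\lambda|\psi|)\le\int_0^\infty\Big(\alpha_J+\beta_J-\frac{\lambda u}{\alpha_J}-\frac{\lambda u}{\beta_J}\Big)^+du=\frac{(\alpha_J+\beta_J)\alpha_J\beta_J}{2\lambda}.$$
A rise and a fall are disjoint intervals, so at most one component meets both. Hence $\sum_J\alpha_J\beta_J\le\alpha\beta\le(\alpha+\beta)^2/4$. Summing over $J$ yields $\|\psi'\|_2^2\le\lambda\|\psi\|_1+\mathcal V^3/(64\lambda)$. Minimizing over $\lambda$ proves the lemma. ∎

**Lemma 5.** *If $F$ is locally absolutely continuous on $\mathbb R$ and $\int F'^2\le\Gamma$, then there is a function $G$ with $\rho$-Lipschitz derivative such that $|F+G|\le a$.*

*Proof:* For smooth, compactly supported $\psi$, Lemma 4 and the inequality of arithmetic and geometric means give
$$\Big|\int F\psi''\Big|\le\sqrt\Gamma\,\|\psi'\|_2\le4\big(\rho\|\psi\|_1\big)^{1/4}\Big(\frac a3\|\psi''\|_1\Big)^{3/4}\le\rho\|\psi\|_1+a\|\psi''\|_1.$$
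By the Hahn–Banach theorem in $L^1\times L^1$, there are functions with $|B_0|\le\rho$ and $|B_2|\le a$ such that $\int F\psi''=\int B_0\psi+\int B_2\psi''$ for all $\psi$. Then $G=B_2-F$ satisfies $G''=-B_0$ as a distribution. Its continuous version has the required properties. ∎

### 3) Upper bound

The policy first trades to remove the rare stretches of net load to which Lemma 5 does not apply. It then joins local schedules given by that lemma.

*Trading.* Divide time into blocks of $m=\lfloor\gamma T\rfloor$ slots, where $\gamma>0$ is a constant chosen below. Let $L=\lceil200/(\gamma\delta)\rceil$ and $n=Lm$. Then $100T/\delta\le n=O(T)$.

Let $Z_i$ be the sum of $\xi_t$ over block $i$. Within a block, make a cut each time the sum since the last cut, or since the start of the block, exceeds $\delta a/8$ in magnitude. Let $N_i$ be the number of cuts. On each resulting piece, all partial sums have magnitude at most $\delta a/4$. Call block $i$ *bad* if it is one of the first $2L$ blocks, or $N_i\ge1$, or
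$$\sum_{l=i-2L+1}^iZ_l^2>(1-\delta)^2\Gamma m. \tag{15}$$

In the other blocks, which we call *good*, set $e_t=0$. On each piece of a bad block, use $e_t$ to scale down those $\xi_t$ that have the sign of the piece's sum, until that sum is zero. Then $|\xi_t+e_t|\le|\xi_t|$, and at most $(N_i+1)\delta a/4$ is traded in the block.

*Amount traded.* Apply the maximal Azuma–Hoeffding inequality to $\zeta_t$. After any cut or block start, the conditional probability of another cut in the block is at most $2\exp(-c_0\delta^2a^2/m)$, where $c_0>0$ depends only on Assumption 1. Choose $\gamma$ so that this is at most $2e^{-6I}$. Then $\mathbb EN_i=O(e^{-6I})$.

Next, fix a finite set of unit vectors in $\mathbb R^{2L}$ such that every $\mathbf z$ has inner product at least $(1-\delta)\|\mathbf z\|$ with one of them. Apply Chernoff's bound to each vector, using Lemma 1.2 with weights of size $O(b)$. This bounds the probability of (15) by
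$$O(1)\exp\Big(-(1+o(1))(1-\delta)^4\frac\Gamma{2\sigma^2}\Big).$$
Since $a/m=O(b)=O(I/S)$ and $6>4\sqrt2$, the imbalance is at most $S^{-1}e^{-(1-5\delta)4\sqrt2I}$. It remains to find a feasible CG schedule that needs no further trading.

*Scheduling.* Let $\Xi_t=\sum_{i<t}(\xi_i+e_i)$. Let $F$ interpolate $\Xi$ linearly between block boundaries, with $F=0$ at negative times. By construction, $|\Xi_t-F(t)|\le\delta a/2$.

The function $F$ is constant on bad blocks. In any $2L$ consecutive blocks, the last good block, if there is one, fails (15). Hence $\int F'^2\le(1-\delta)^2\Gamma$ over each window $J_l=[(l-1)n,(l+1)n]$. Extend $F|_{J_l}$ by constants and apply Lemma 5, scaled by $1-\delta$. We obtain $G_l$ on $J_l$ with
$$|G_l''|\le(1-\delta)\rho,\qquad |F+G_l|\le(1-\delta)a.$$
Choose the one of least $L^2$ norm, so that $G_0=G_1=0$. Over any subinterval of length $T$, the mean slope of $G_l$ is at most $(2a+\sqrt{\Gamma T})/T<8b$ in magnitude. Therefore $|G_l'|\le8b+\rho T=9b$.

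On $[ln,(l+1)n]$, define
$$G=\chi G_l+(1-\chi)G_{l+1},\qquad \chi(t)=\cos^2\frac{\pi(t-ln)}{2n}.$$
Then $G$ is continuously differentiable, $|F+G|\le(1-\delta)a$, and
$$|G'|\le9b+\frac{\pi a}n\le10b,\qquad |G''|\le(1-\delta)\rho+\frac{18\pi b}n+\frac{\pi^2a}{n^2}\le\rho.$$

Set $v_t=G(t+1)-G(t)$. The ramp limit holds, and $s_t=a+G(t)+\Xi_t\in[0,S]$. The output range and the power rating are respected because $|v_t|\le10b\to0$. Every decision uses at most $2n=O(T)$ future net loads. ∎

## Appendix F: Proof of Theorem 3

Let $v_t=g_t-\mu$. Power balance reads $x_t=\xi_t+v_t+e_t+(\varphi_t-\varphi_t^*)l_{f,t}$, where the last term is absent without flexible loads. Hence
$$\begin{aligned}w_t-C(\mu)={}&cx_t+c\ell(\varphi_t^*-\varphi_t)+\big[C(g_t)-C(\mu)-cv_t\big]\\&+(p_{b,t}-c)e_t^++(c-p_{s,t})e_t^-+c\,|\varphi_t-\varphi_t^*|\,|l_{f,t}-\ell|.\end{aligned} \tag{16}$$
The first term averages to zero because $s_t$ is bounded. The second has a nonnegative long-run mean, by the constraint on $\varphi_t$. The remaining terms are nonnegative. The two market terms together lie between positive constant multiples of $|e_t|$.

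1) The bracket in (16) vanishes. Proposition 2 gives the upper bound, and also the lower bound when there are no flexible loads.

With flexible loads, apply Lemma 2 to $e_t+(\varphi_t-\varphi_t^*)l_{f,t}$. With probability at least $e^{-(1+3\delta)I}$, a window satisfies
$$\sum_i\big(|e_i|+|\varphi_i-\varphi_i^*|l_{f,i}\big)\ge\delta bT. \tag{17}$$
The number of slots in the window with $|l_{f,i}-\ell|\le\gamma b$ is binomial, with mean at most a constant times $\gamma bT$. For a small constant $\gamma$, Chernoff's bound shows that the curtailment terms of these slots contribute more than $\delta bT/2$ to (17) with probability $e^{-\Omega(bT)}$. This is negligible, since $bT/I\to\infty$. Every other unit of the sum in (17) costs $\Omega(b)$ in (16). Thus $\Delta\ge\Omega(b^2)e^{-(1+3\delta)I}$, and the bound follows since $bS\to\infty$.

2) The bracket now lies between positive constant multiples of $v_t^2$. By the central limit theorem, there is a window length $n=\Theta(S^2)$ for which $\mathbb E|\sum_i\xi_i|\ge2S$. Every policy then has $\sum_i\mathbb E(|v_i|+|e_i|)\ge S$ over each such window. Jensen's inequality and (16) give $\Delta=\Omega(S^{-2})$.

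Let $I=\nu\ln S$. Proposition 2 and (16) also give $\Delta\ge S^{-1-\nu-o(1)}$. Under rule (7), $\limsup_t|v_t|\le b=O(\ln S/S)$ almost surely. Its cost gap is therefore at most $O(\ln^2S/S^2)+S^{-1-\nu+o(1)}$. ∎

## Appendix G: Proof of Proposition 3

Let $\mathcal L$ be the imbalance of the algorithm. By (16), it suffices to show that $\mathcal L=\Omega(1/S)$. In our regime, $\rho S\to0$ and $\rho S^3\to\infty$.

Put $v_t=g_t-\mu$ and $y_t=s_t-\beta+Vc$. The parameters of [1] give $0\le\beta-Vc\le S$, so $|y_t|\le S$. Up to a term not affected by the decisions, the per-slot objective is
$$y_tx_t+V\big[(p_{b,t}-c)e_t^++(c-p_{s,t})e_t^-\big].$$

Fix a small constant $v_0>0$, and suppose that $|v_{t-1}|\le v_0$ and $y_t>0$. If $x_t>-\bar x$, lowering $v_t$ and $x_t$ together improves the objective. If $x_t=-\bar x$, then energy is being sold, by Assumption 2, and lowering $v_t$ while selling less improves it. Hence $v_t=v_{t-1}-\rho$. Symmetrically, $v_t=v_{t-1}+\rho$ if $y_t<0$.

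Let $Q_t=|y_t|+v_{t-1}^2/(2\rho)$. Put $\psi_t=\operatorname{sgn}(y_t)\xi_t$ if $y_t\ne0$, and $\psi_t=|\xi_t|-4v_0$ otherwise. Direct substitution gives
$$Q_{t+1}-Q_t\ge\psi_t-\rho/2-|e_t|-O(1)\mathbf 1\{|v_{t-1}|>v_0\}.$$
For small $v_0$, we have $\mathbb E[\psi_t|\mathcal F_t]\ge0$ and $\mathbb E[\psi_t^2|\mathcal F_t]=\Omega(1)$.

Let $\Phi$ be a convex function with $\Phi'(x)=[(x+S)/(12S)]_0^1$. If $|v_{t-1}|\le4\sqrt{\rho S}$, then $0\le Q_t\le9S$, so $\Phi''=1/(12S)$ within distance $S$ of $Q_t$. Consequently,
$$\begin{aligned}\mathbb E[\Phi(Q_{t+1})-\Phi(Q_t)]\ge{}&\Omega(1/S)\Pr\big(|v_{t-1}|\le4\sqrt{\rho S}\big)-\rho/2\\&-\mathbb E|e_t|-O(1)\Pr(|v_{t-1}|>v_0).\end{aligned} \tag{18}$$

To control the two probabilities, sum (3) over the $n=\lceil\sqrt{S/\rho}\,\rceil$ slots starting at $t$. This gives
$$\frac1n\sum_i\mathbb E\big[|e_i|\,\big|\,\mathcal F_t\big]\ge|v_{t-1}|-\frac{\rho(n+1)}2-\frac Sn\ge|v_{t-1}|-3\sqrt{\rho S}.$$
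The long-run mean of $(|v_t|-3\sqrt{\rho S})^+$ is therefore at most $\mathcal L$. The left side of (18) averages to zero because $Q_t$ is bounded. Markov's inequality now yields
$$\Omega(1/S)\big(1-\mathcal L/\sqrt{\rho S}\big)\le\rho/2+O(\mathcal L).$$
Since $\rho=o(1/S)$ and $S\sqrt{\rho S}\to\infty$, we obtain $\mathcal L=\Omega(1/S)$. ∎

## References

[1] S. Sun, M. Dong, and B. Liang, "Distributed real-time power balancing in renewable-integrated power grids with storage and flexible loads," *IEEE Trans. Smart Grid*, 2016; arXiv:1512.00597.

[2] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[3] H.-I. Su and A. El Gamal, "Limits on the benefits of energy storage for renewable integration," arXiv:1109.3841.

[4] V. Deulkar, J. Nair, and A. A. Kulkarni, "Sizing storage for reliable renewable integration: A large deviations approach," arXiv:1904.04771.

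[5] ACM article on the trade-off between storage capacity and outage probability under secure scheduling and dispatch, doi:10.1145/2567529.2567554.

[6] N. Gast, D.-C. Tomozei, and J.-Y. Le Boudec, "Optimal generation and storage scheduling in the presence of renewable forecast uncertainties," *IEEE Trans. Smart Grid*, 2014.

[7] M. Chen, I.-K. Cho, and S. P. Meyn, "Reliability by design in distributed power transmission networks," *Automatica*, 2006.

[8] Y. Zou, X. Lin, D. Aliprantis, and M. Chen, "Robust multi-stage power grid operations with energy storage," in *Proc. IEEE INFOCOM*, 2018.

[9] H. Nosair and F. Bouffard, "Flexibility envelopes for power system operational planning," *IEEE Trans. Sustain. Energy*, 2015.

[10] Q. Zhang, A. Looney, C. Tian, X. A. Sun, and L. Xie, "Duration-aware ramp adequacy screening," arXiv:2609.40013.

[11] A. Ganesh, N. O'Connell, and D. Wischik, *Big Queues*. Springer, 2004.

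[12] V. J. Venkataramanan and X. Lin, "On the queue-overflow probability of wireless systems: A new approach combining large deviations with Lyapunov functions," *IEEE Trans. Inf. Theory*, 2013.

[13] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[14] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

[15] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," arXiv:1405.1651.

[16] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, 2002.

[17] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[18] V. I. Berdyshev, "Best approximations in $L[0,\infty)$ of the differentiation operator," *Math. Notes*, vol. 9, pp. 275–277, 1971.

[19] V. V. Arestov, "Approximation of unbounded operators by bounded operators and related extremal problems," *Russian Math. Surveys*, 1996.
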